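\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\tr}{tr}

\title{A quadratic quantum advantage among permissible extensions of classical games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extension of a classical game is permissible if it is invariant under relabeling of the players' actions. For $n$-player games with $d$ actions per player, we construct permissible schemes of Eisert--Wilkens--Lewenstein type that have local dimension at most $2nd$ and allow all unitary strategies. Each doubly stochastic matrix gives such a scheme, together with linear inequalities under which an outcome is reached with certainty in a Nash equilibrium. For $d\ge 9$, permissible classical extensions with fewer than $d^2$ strategies per player are confined to permutation matrices. As a result, for odd $d\ge9$, fair and efficient play of a two-player commons game is sustained with certainty by one entangled pair and local dimension $4d$, while a permissible classical extension needs at least $d^2$ strategies. We also prove an asymptotic converse for fixed $n$ and payoffs in $[0,1]$. It covers all schemes of local dimension below $d(d-3)/2$ on which relabelings act by local unitary representations. Any certain equilibrium outcome of such a scheme that gives each player at least her mean payoff is an $O(d^{-1/2})$-equilibrium outcome of a variant of our construction.
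\end{abstract}

\section{Introduction}

The Eisert--Wilkens--Lewenstein (EWL) scheme \cite{ewl} turns a classical game into a larger one. A referee prepares an entangled state, each player acts on one part of it, and a joint measurement selects an entry of the original payoff table. The larger game can have better equilibria than the original. Whether quantum mechanics deserves the credit for this has been disputed from the start.

The Prisoner's Dilemma illustrates the three main objections. Benjamin and Hayden \cite{bh} observed that the cooperative equilibrium of \cite{ewl} disappears when all unitary operations are allowed. Van Enk and Pike \cite{vep} reproduced it in a classical game with one extra strategy, and suggested comparing the communication needed to reach a given solution classically and quantum mechanically. Fr\k{a}ckiewicz \cite{f16} showed that the equilibria of the restricted scheme depend on the order in which the rows and columns of the classical game are written.

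The last objection led to the notion of a permissible extension, one that takes isomorphic games to isomorphic games. Fr\k{a}ckiewicz and Szopa \cite{fs} studied permissible extensions of $2\times2$ games with three strategies. Fr\k{a}ckiewicz, Gorczyca-Goraj and Szopa \cite{fgs} found five classes with four strategies. In the Prisoner's Dilemma these classes have pure equilibria that improve on mutual defection, although none is fully cooperative \cite{fggns}. The first two objections still apply to them, since the strategy sets are restricted and a classical referee can run the same $4\times4$ table.

Other comparisons of quantum and classical play leave this gap open. Lee and Johnson \cite{lj} allow all local operations and show, by counting dimensions, that reproducing a whole quantum game can take twice as many bits as qubits. This does not bound the cost of reproducing an equilibrium outcome. Entangled advice that is measured locally helps in games of incomplete information \cite{auletta}, but under complete information it yields only correlated equilibria \cite{zhang}.

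The aim of this paper is to exhibit equilibria that meet all three objections, and to find how far such equilibria extend. Permissibility turns out to be the source of a quantum advantage. To produce an outcome with certainty, a permissible referee must be told each of its $n$ coordinates by name. A classical message with fewer than $d^2$ values can name only one coordinate, so each coordinate is controlled by one player whom nobody checks. In a quantum scheme the assignment of coordinates to players can be in superposition. A player who alters a coordinate disturbs this superposition, and the referee can detect the disturbance. Permutation matrices are thereby replaced by doubly stochastic ones, and local dimension $2nd$ achieves outcomes that classically require $d^2$ messages.

The comparison is between permissible extensions. We make no claim against classical referees who may use the labels, for example to hash them. We consider outcomes reached with certainty and deviations by single players. As in \cite{ewl}, the referee is trusted, but our local dimension exceeds the number of actions. Several ingredients are known. Punishing inconsistent proposals is the mechanism of program equilibria, mediators and commitment devices \cite{ten,mt,kkls}. Our measurement is related to the swap test \cite{bcww}. Lower bounds for symmetric constructions by means of subgroups of small index go back to Yannakakis \cite{yan}.

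Section 2 fixes the definitions. Section 3 constructs the schemes and gives their equilibrium condition. Section 4 proves the classical lower bound and extends it, approximately and under a covariance assumption, to referees who share keys with the players. Section 5 gives the asymptotic converse for covariant quantum schemes and shows that, in this class, entanglement is necessary.

\section{Preliminaries}

\subsection{Classical games and their extensions}

Let $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ has a set $A_i$ of $d\ge2$ \emph{actions}, and the elements of $A=A_1\times\dots\times A_n$ are called \emph{outcomes}. A game $\Gamma$ is given by payoff functions $u_i\colon A\to\mathbb R$. The \emph{line} through $x\in A$ in direction $j$ is the set $\{(a,x_{-j})\colon a\in A_j\}$. We write
\begin{equation}
\bar u_i=d^{-n}\sum_{y\in A}u_i(y),\qquad b_{ij}(x)=\max_{a\in A_j}u_i(a,x_{-j}).
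\end{equation}
Thus $b_{ij}(x)$ is what player $i$ could obtain if she controlled the action of player $j$.

The group of relabelings is $G=\Sym(A_1)\times\dots\times\Sym(A_n)$. It acts on outcomes and on probability distributions over them. For $g\in G$, the game $g\Gamma$ has payoffs $u_i\circ g^{-1}$. As in \cite{fgs}, two games are \emph{strongly isomorphic} if there are bijections between the strategy sets of each player that preserve all payoffs.

\begin{definition}
An \emph{extension} consists of strategy sets $S_i\supseteq A_i$ and a map $\kappa$ from $S_1\times\dots\times S_n$ to probability distributions on $A$, such that $\kappa(y)$ is the point mass at $y$ for every $y\in A$. The extended game $\Gamma_\kappa$ has payoffs $\sum_y\kappa(s)(y)u_i(y)$. The extension is \emph{permissible} if $\Gamma_\kappa$ and $(g\Gamma)_\kappa$ are strongly isomorphic for all $\Gamma$ and all $g\in G$.
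\end{definition}

We call an extension \emph{classical} if the sets $S_i$ are finite. Its strategies can then be viewed as messages sent to a referee. The five classes of \cite{fgs} are of this kind.

\begin{definition}
An extension \emph{sustains} an outcome $x$ of $\Gamma$ if some Nash equilibrium of $\Gamma_\kappa$, pure or mixed, produces $x$ with probability one.
\end{definition}

A profile is an \emph{$\varepsilon$-equilibrium} if no player can gain more than $\varepsilon$ by deviating. A \emph{correlated equilibrium} is a distribution on profiles such that no player, told her own component, gains by replacing it.

\begin{lemma}\label{lem:perm}
If a classical extension is permissible, then for each $g\in G$ there is $\sigma\in\prod_i\Sym(S_i)$ with $\kappa(\sigma s)=g\kappa(s)$ for all $s$.
\end{lemma}

\begin{proof}
For a fixed $\sigma$, consider the functions $u_1$ that have the same expectation under $\kappa(s)$ and $g^{-1}\kappa(\sigma s)$ for every $s$. They form a linear subspace of $\mathbb R^A$. By permissibility these finitely many subspaces cover $\mathbb R^A$, so one of them is the whole space.
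\end{proof}

\subsection{Schemes of Eisert--Wilkens--Lewenstein type}

A \emph{quantum scheme} consists of finite-dimensional Hilbert spaces $H_i$, an initial state $\Psi\in H=\bigotimes_iH_i$, and a measurement $(E_y)_{y\in A}$, that is, positive operators on $H$ with sum $1$. The strategies of player $i$ are \emph{all} unitary operators on $H_i$, and
\begin{equation}
\kappa(U_1,\dots,U_n)(y)=\ev{\Psi}{U^\dagger E_yU},\qquad U=U_1\otimes\dots\otimes U_n.
\end{equation}
The actions must be represented by some of the unitaries, so that $\kappa$ is an extension. The \emph{local dimension} is $\max_i\dim H_i$. Its classical counterpart is the number of messages, $\max_i|S_i|$.

\begin{definition}
A scheme is \emph{covariant} if there are unitary representations $V_i$ of $G$ on $H_i$ such that $V=\bigotimes_iV_i$ satisfies $V(g)E_yV(g)^\dagger=E_{gy}$ for all $g$ and $y$.
\end{definition}

\begin{example}
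The EWL scheme has $\Psi=J\ket{00}$ and $E_y=J\pr{y}J^\dagger$, where $J=(1+i\sigma_x\otimes\sigma_x)/\sqrt2$. It is covariant, with the exchange of a player's two actions represented by $\sigma_x$ on her qubit.
\end{example}

The next lemma is the argument used in \cite{f16} for qubits.

\begin{lemma}\label{lem:cov}
Every covariant scheme is permissible.
\end{lemma}

\begin{proof}
The bijections $U_i\mapsto V_i(g)U_i$ replace the outcome distribution $\kappa(U)$ by $g\kappa(U)$. They therefore form a strong isomorphism from $\Gamma_\kappa$ to $(g\Gamma)_\kappa$.
\end{proof}

\section{Permissible quantum extensions with unrestricted strategies}

Let $\lambda$ be a doubly stochastic $n\times n$ matrix. By Birkhoff's theorem there is a probability distribution $w$ on the permutations of $N$ with
\begin{equation}\label{eq:lambda}
\lambda_{ij}=\sum_{\pi\colon\pi(i)=j}w_\pi .
\end{equation}
In this section $\pi$ ranges over the support of $w$. Let $H_i$ have the orthonormal basis
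\[
\ket{0,j,a}\quad(a\in A_i),\qquad \ket{1,j,a}\quad(a\in A_j),\qquad\text{where }\lambda_{ij}>0 .
\]
The first entry is a mode and the second a role. In mode $0$ the player reports her own action. In mode $1$ she reports an action for player $j$. For $y\in A$ put
\begin{equation}
\ket{\pi,y}=\bigotimes_i\ket{1,\pi(i),y_{\pi(i)}},\qquad
\Phi_y=\sum_\pi\sqrt{w_\pi}\,\ket{\pi,y},\qquad
\Psi_y=\sum_\pi\sqrt{w_\pi}\bigotimes_i\ket{0,\pi(i),y_i}.
\end{equation}
The $2d^n$ vectors $\Phi_y$ and $\Psi_y$ are orthonormal. Let $\Pi$ be the projector onto their span. The initial state is $\Psi_o$ for a fixed $o\in A$, and the measurement is
\begin{equation}\label{eq:meas}
E_y=\pr{\Psi_y}+\pr{\Phi_y}+d^{-n}(1-\Pi).
\end{equation}

The action $a\in A_i$ is represented by the unitary that exchanges $\ket{0,j,o_i}$ and $\ket{0,j,a}$ for every $j$ and fixes the other basis vectors. A profile $y$ of actions leads to $\Psi_y$, so the classical game is contained in the scheme. For $x\in A$, let $Q_i(x)$ be the unitary that exchanges $\ket{0,j,o_i}$ and $\ket{1,j,x_j}$ for every $j$ and fixes the other basis vectors. The profile $Q(x)=(Q_i(x))_{i\in N}$ leads to $\Phi_x$, and hence to the outcome $x$ with certainty.

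The scheme can be run on the usual EWL circuit. Complete the vectors $\Psi_y,\Phi_y$ to an orthonormal basis, and let $J$ map the computational basis onto it with $J\ket{0\dots0}=\Psi_o$. Each result of measuring $J^\dagger UJ\ket{0\dots0}$ is then paid either an entry of the classical table or the mean of all entries. The same mean appears in the class B extension of \cite{fgs}.

\begin{theorem}\label{thm:quantum}
The scheme \eqref{eq:meas} is covariant, hence permissible, and has local dimension at most $2nd$. For every game and every outcome $x$, the profile $Q(x)$ is a Nash equilibrium if and only if
\begin{equation}\label{eq:main}
u_i(x)\ \ge\ \lambda_{ij}\,b_{ij}(x)+(1-\lambda_{ij})\,\bar u_i\qquad\text{for all }i,j\in N .
\end{equation}
The same holds if the players may deviate to arbitrary local quantum channels.
\end{theorem}

\begin{proof}
Let $V_i(g)$ map $\ket{0,j,a}$ to $\ket{0,j,g_ia}$ and $\ket{1,j,a}$ to $\ket{1,j,g_ja}$. Then $V(g)\Psi_y=\Psi_{gy}$ and $V(g)\Phi_y=\Phi_{gy}$, which proves covariance.

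Fix $i$ and put $\ell=u_i(x)-\bar u_i$. Since $Q_i(x)$ is invertible, every deviation amounts to applying a channel on $H_i$ to $\Phi_x$. Let $W$ be one of its Kraus operators, and write $W_j(a)=\bra{1,j,a}W\ket{1,j,x_j}$. The other players are in mode $1$, and their roles determine $\pi$. Hence $W\Phi_x$ is orthogonal to every $\Psi_y$, and its projection onto the span of the vectors $\ket{\pi,y}$ is
\begin{equation}\label{eq:proj}
\sum_j\ \sum_{a\in A_j}W_j(a)\sum_{\pi\colon\pi(i)=j}\sqrt{w_\pi}\,\ket{\pi,(a,x_{-j})}.
\end{equation}
The payoff of player $i$, less $\bar u_i$, is therefore
\begin{equation}\label{eq:dev}
\sum_W\Bigl(\ell\,\Bigl|\sum_j\lambda_{ij}W_j(x_j)\Bigr|^2+\sum_j\sum_{a\ne x_j}\lambda_{ij}^2\,|W_j(a)|^2\bigl(u_i(a,x_{-j})-\bar u_i\bigr)\Bigr).
\end{equation}

Assume \eqref{eq:main}, which says that $\lambda_{ij}(b_{ij}(x)-\bar u_i)\le\ell$. Taking $j$ with $\lambda_{ij}<1$ and using $b_{ij}(x)\ge u_i(x)$ gives $\ell\ge0$. Apply convexity to the first term of \eqref{eq:dev} and the assumption to the second. This bounds \eqref{eq:dev} by
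\[
\ell\sum_j\lambda_{ij}\sum_W\sum_{a\in A_j}|W_j(a)|^2\le\ell ,
\]
so no deviation is profitable.

Conversely, let $Q(x)$ be an equilibrium. A player who stays in mode $0$ receives $\bar u_i$, so $\ell\ge0$. This gives \eqref{eq:main} whenever $\lambda_{ij}=0$ or $b_{ij}(x)=u_i(x)$. In the remaining case, let $a$ attain $b_{ij}(x)$ and let $W$ rotate $\ket{1,j,x_j}$ towards $\ket{1,j,a}$ by an angle $\theta$. Then \eqref{eq:dev} equals
\[
\ell+\theta^2\lambda_{ij}\bigl(\lambda_{ij}(b_{ij}(x)-\bar u_i)-\ell\bigr)+O(\theta^4),
\]
and letting $\theta\to0$ gives \eqref{eq:main}.
\end{proof}

The gain comes from the square $\lambda_{ij}^2$ in \eqref{eq:dev}. Player $i$ holds coordinate $j$ with probability $\lambda_{ij}$. When she alters it, the change passes the referee's test only with conditional probability $\lambda_{ij}$. Spreading the roles evenly gives an approximate folk theorem.

\begin{corollary}
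For each $k\le n$ there is a permissible scheme of local dimension $2kd$ that sustains, in every game with payoffs in $[0,1]$, every outcome $x$ with $u_i(x)\ge\bar u_i+1/k$ for all $i$.
\end{corollary}

\begin{proof}
Let $w$ be uniform on $k$ distinct cyclic shifts of $N$. Each row of $\lambda$ then has $k$ nonzero entries, all equal to $1/k$.
\end{proof}

\begin{example}
In the Prisoner's Dilemma with payoffs $5,3,1,0$, mutual cooperation has $b_{11}=5$, $b_{12}=3$ and $\bar u_1=9/4$. Condition \eqref{eq:main} holds exactly when $\lambda_{11}\le3/11$. This includes the unentangled case $\lambda_{11}=0$, in which each player chooses the action of the other. The Prisoner's Dilemma therefore shows no quantum advantage in these schemes.
\end{example}

\begin{example}\label{ex:commons}
Let $2n$ divide $d-1$. In the \emph{commons game}, player $i$ chooses $q_i\in\{0,\frac1{d-1},\frac2{d-1},\dots,1\}$ and receives
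\[
u_i(q)=q_i\,(1-q_1-\dots-q_n).
\]
The total payoff is largest when $\sum_iq_i=1/2$. The equal split $x=(\frac1{2n},\dots,\frac1{2n})$ is thus Pareto optimal and pays $\frac1{4n}$ to each player. All payoffs are at most $1/4$, and $\bar u_i\le\frac12-\frac14-\frac{n-1}4\le0$. Hence \eqref{eq:main} holds with $\lambda_{ij}=1/n$, and the equal split is sustained.
\end{example}

\section{Outcomes sustained by permissible classical extensions}

\subsection{Extensions with fewer than $d^2$ strategies}

Permissibility does not say that $G$ acts on the strategies. It says only that the symmetry group of the extension maps onto $G$. To handle this we use Babai's Unaffected Stabilizer Theorem \cite[Theorem 8.3.5]{babai}:

\begin{quote}
Let $L$ be a permutation group on a finite set whose largest orbit has length $n_0$. Let $\varphi\colon L\to\Alt(d)$ be a surjective homomorphism, with $d>\max\{8,2+\log_2n_0\}$. Call a point unaffected if $\varphi$ maps its stabilizer onto $\Alt(d)$. Then $\varphi$ maps the pointwise stabilizer of the set of all unaffected points onto $\Alt(d)$.
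\end{quote}

\begin{theorem}\label{thm:classical}
Let $d\ge9$, and consider a permissible classical extension with $|S_i|<d^2$ for all $i$. If a correlated equilibrium of $\Gamma_\kappa$ produces $x$ with probability one, then there is a permutation $\pi$ of $N$ such that
\begin{equation}\label{eq:classical}
u_i(x)=b_{i\pi(i)}(x)\qquad\text{for all }i\in N.
\end{equation}
\end{theorem}

\begin{proof}
Let $L$ be the group of all $\sigma\in\prod_i\Sym(S_i)$ such that $\kappa\circ\sigma=g\kappa$ for some $g\in G$. This $g$ is unique, because $\kappa$ takes every point mass as a value. By Lemma \ref{lem:perm}, the homomorphism $\varphi(\sigma)=g$ maps $L$ onto $G$. The group $L$ acts on the disjoint union of the sets $S_i$, with orbits of length less than $d^2$. Write $G_j=\Alt(A_j)\le G$. Say that a strategy \emph{carries} $j$ if the image of its stabilizer under $\varphi$ does not contain $G_j$.

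We first show that no strategy carries two coordinates $j\ne k$. Suppose that one does, and let $D$ be the intersection of the image of its stabilizer with $G_j\times G_k$. Let $D'$ be the projection of $D$ to $G_j$. Then
\[
[G_j:D']\,[G_k:D\cap G_k]=[G_j\times G_k:D]<d^2 .
\]
Proper subgroups of $\Alt(d)$ have index at least $d$, and $D\cap G_k$ is proper, so $D'=G_j$. The proper subgroup $D\cap G_j$ is normal in $D'=G_j$ and is therefore trivial. But then $D$ has index at least $d!/2>d^2$, a contradiction.

Next apply Babai's theorem to $\varphi^{-1}(G_j)\to G_j$. Its hypothesis holds because $d>2+2\log_2d$ for $d\ge9$. We obtain a subgroup $L_j\le L$ that maps onto $G_j$ and fixes every strategy not carrying $j$.

Let $s$ be a profile that produces $x$ with certainty. If no component of $s$ carried $j$, then $L_j$ would fix $s$, and $G_j$ would fix $x$, which is false. So each of the $n$ coordinates is carried by one of the $n$ components. Since no component carries two, there is a permutation $\pi_s$ such that $s_i$ carries $\pi_s(i)$ and nothing else.

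Take $s$ in the support of the equilibrium and put $\pi=\pi_s$. Fix $i$, let $j=\pi(i)$, and let $a\in A_j$. Choose $\sigma\in L_j$ such that $\varphi(\sigma)$ maps $x_j$ to $a$. If $s'$ is in the support and $s'_i=s_i$, then no other component of $s'$ carries $j$. Hence $(\sigma s_i,s'_{-i})=\sigma s'$, and this profile produces $(a,x_{-j})$ with certainty. When told $s_i$, player $i$ can thus secure $u_i(a,x_{-j})$. It follows that $u_i(x)\ge u_i(a,x_{-j})$ for every $a$.
\end{proof}

Condition \eqref{eq:classical} is \eqref{eq:main} at the nonzero entries of a permutation matrix. For two players it says that $x$ is a Nash equilibrium of $\Gamma$, or that each player's action maximizes the payoff of the other. Since correlated equilibria are covered, no amount of randomness shared among the players helps.

The bound $d^2$ is nearly sharp. Let $S_i=A_i\sqcup(A_i\times A_{i+1})$, with indices modulo $n$. If all players send actions, or all send mutually consistent pairs, the referee selects the outcome they describe. Otherwise she draws an outcome uniformly. This permissible extension has $d^2+d$ strategies per player and sustains every $x$ with $u_i(x)\ge\bar u_i$ for all $i$.

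\begin{corollary}\label{cor:sep}
Let $d\ge9$ and let $2n$ divide $d-1$. A permissible quantum scheme of local dimension $2nd$ sustains the equal split in the commons game. A permissible classical extension that sustains any outcome with maximal total payoff and all payoffs positive has $|S_i|\ge d^2$ for some $i$.
\end{corollary}

\begin{proof}
The first claim is Example \ref{ex:commons}. For the second, let $\sum_jq_j=1/2$ with all $q_j>0$, and choose $i$ with $q_i\le1/4$. Player $i$ gains if any other $q_j$ is lowered. If $q_i$ is raised by $h=1/(d-1)\le1/8$, she gains $h(\frac12-q_i-h)>0$. So $b_{ij}(q)>u_i(q)$ for all $j$, and \eqref{eq:classical} fails.
\end{proof}

For $n=2$ the initial state contains just one maximally entangled pair of qubits, formed by the two roles. At $d=9$ the comparison is between dimension $36$ and at least $81$ messages.

\subsection{Referees who share keys with the players}

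The referee of Theorem \ref{thm:quantum} keeps nothing that is correlated with the players' systems. One may still wish to grant this power to her classical competitor. A \emph{keyed referee} draws $k=(k_1,\dots,k_n)$ from a distribution $\mu$ on a finite set $\prod_i\mathcal K_i$ and tells $k_i$ to player $i$. The player replies with a message $m_i\in\mathcal M_i$, and the outcome is drawn from a distribution $\kappa(k,m)$. We call the referee \emph{covariant} if $G$ acts on each $\mathcal K_i$ and each $\mathcal K_i\times\mathcal M_i$, compatibly with the projection, so that $\mu$ is invariant and $\kappa(g(k,m))=g\kappa(k,m)$. Such a referee needs keys of $\Omega(d)$ bits to escape \eqref{eq:classical} by a fixed margin with appreciably fewer than $d^2$ messages.

\begin{theorem}\label{thm:keys}
For every $n$ and $\varepsilon\in(0,1)$ there are $\alpha>0$ and $d_0$ with the following property. Let $d\ge d_0$, let the payoffs lie in $[0,1]$, and let a covariant keyed referee have $|\mathcal K_i|\le2^{\alpha d}$ and $|\mathcal M_i|\le(1-\varepsilon)d^2$ for all $i$. If a Nash equilibrium produces $x$ with probability one, then some permutation $\pi$ satisfies $u_i(x)\ge b_{i\pi(i)}(x)-\varepsilon$ for all $i$.
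\end{theorem}

\begin{proof}
We use the following consequence of \cite[Theorem 5.2A]{dm}. For large $d$ and $r\le d/4$, a subgroup of $\Alt(d)$ of index less than $\binom dr$ lies between the pointwise and setwise stabilizers of a set of fewer than $r$ points. This set is unique, being the complement of the only orbit with more than $d/2$ points.

Take $\alpha$ small and $r=\lceil\alpha d\rceil$. For large $d$ we have $\binom dr\ge4^r>2^{\alpha d}d^2$. If $\omega$ is a key $k_i$ or a pair $(k_i,m_i)$, its stabilizer in $\Alt(A_j)$ therefore determines such a set $B_j(\omega)\subset A_j$. These sets satisfy $B_j(g\omega)=g_jB_j(\omega)$ and $B_j(k_i)\subseteq B_j(k_i,m_i)$. Say that the pair \emph{carries} $j$ if this inclusion is strict.

Suppose that a pair carries two coordinates $j$ and $l$. The group $\Alt(A_j\setminus B_j(k_i))\times\Alt(A_l\setminus B_l(k_i))$ fixes $k_i$ and moves the pair to at least $(d-r)^2$ different pairs. For small $\alpha$ this exceeds $|\mathcal M_i|$, so a pair carries at most one coordinate. Moreover, if $(k,m)$ produces $x$ with certainty, then $x_j\in\bigcup_iB_j(k_i,m_i)$. Otherwise, as $nr+3\le d$, some $3$-cycle moving $x_j$ would fix $(k,m)$.

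For all $i,j$ choose $g_{ij}\in\Alt(A_j)$, equal to the identity or to a $3$-cycle moving $x_j$, with $u_i(g_{ij}x)=b_{ij}(x)$. Call $k$ \emph{good} if no set $B_j(k_l)$ contains $x_j$ or a point moved by one of the $g_{ij}$. By invariance of $\mu$, a given point lies in $B_j(k_l)$ with probability less than $r/d$. So $k$ is good with probability at least $1-\beta$, where $\beta=n^2(2n+1)r/d$.

For good keys and equilibrium messages, every coordinate is carried by some player. The players and coordinates are therefore matched by a permutation. Some permutation $\pi$ occurs together with good keys with probability at least $(1-\beta)/n!$. Fix $i$ and put $j=\pi(i)$. Let player $i$ deviate by replacing $(k_i,m_i)$ with $g_{ij}(k_i,m_i)$ whenever her pair carries $j$ and $g_{ij}$ fixes $k_i$. If the keys are good and her pair carries $j$, then $g_{ij}$ fixes her key and the pairs of all other players, so the outcome becomes $g_{ij}x$. If the keys are not good, she loses at most $1$. Hence
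\[
\bigl(b_{ij}(x)-u_i(x)\bigr)(1-\beta)/n!\le\beta ,
\]
which proves the claim for small $\alpha$.
\end{proof}

\section{Optimality of the quantum extensions}

We now ask what other covariant schemes of subquadratic dimension can sustain. In this section payoffs lie in $[0,1]$, and the constants in $O(\cdot)$ depend only on $n$.

\subsection{Schemes with a general penalty}

The scheme of Section 3 answers a failed test by redrawing the whole outcome. The referee could instead redraw only some coordinates. Let $\mathcal R$ have an orthonormal basis $\ket\pi$ indexed by the support of $w$, and identify $\ket{\pi,y}$ with $\ket\pi\otimes\ket y\in\mathcal R\otimes\mathbb C^A$. Put
\[
\eta=\sum_\pi\sqrt{w_\pi}\,\ket\pi,\qquad
\eta_{ij}=\sum_{\pi\colon\pi(i)=j}\sqrt{w_\pi}\,\ket\pi,\qquad
\eta_i(c)=\sum_jc_j\eta_{ij}\quad(c\in\mathbb C^n).
\]
Let $I(y,z)$ be the set of coordinates in which $y$ and $z$ differ. Let $u_i^I(y)$ be the mean of $u_i$ over all $z$ with $I(y,z)=I$.

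\begin{definition}
A \emph{penalty} for $w$ is a measurement $F=(F_I)_{I\subseteq N}$ on $\mathcal R$ with $F_\emptyset\eta=\eta$. The \emph{scheme $(w,F)$} is the scheme of Section 3 with \eqref{eq:meas} replaced by
\[
E_z=\pr{\Psi_z}+\sum_{y\in A}(d-1)^{-|I(y,z)|}\,F_{I(y,z)}\otimes\pr y+d^{-n}(1-\Pi'),
\]
where $\Pi'$ projects onto the span of all vectors $\Psi_y$ and $\ket{\pi,y}$.
\end{definition}

In words, the referee reads $y$, measures $F$, and changes the coordinates in $I$ at random. These schemes are covariant under the same representations as before, have local dimension at most $2nd$, and send $Q(x)$ to $x$ with certainty. For a fixed outcome $x$ define
\begin{equation}
\Lambda_{i,y}(F)=\sum_{I\subseteq N}\bigl(u_i^I(y)-u_i(x)\bigr)F_I .
\end{equation}

\subsection{States that produce an outcome with certainty}

The next lemma finds an approximate copy of some scheme $(w,F)$ inside any covariant scheme of small dimension.

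\begin{lemma}\label{lem:structure}
Let $d$ be large in terms of $n$, and consider a covariant scheme of local dimension less than $d(d-3)/2$. Fix $x\in A$ and put $M_i=\sum_z(u_i(z)-u_i(x))E_z$. There are Hermitian operators $X_{i,y}$ and $X_{i,c}$ on $H_i$, of norm at most one, indexed by outcomes $y$ with $|I(x,y)|=1$ and by $c\in[-1,1]^n$, with the following property.

Let $\psi$ be a unit vector of $H$, or of $H$ tensored with an auxiliary space, with $E_x\psi=\psi$. Then there are a distribution $w$ and a penalty $F$ with real entries such that
\begin{align}
\ev{\psi}{X_{i,y}M_iX_{i,y}}&=\ev{\eta_{ij}}{\Lambda_{i,y}(F)}+O(d^{-1/2})\qquad\text{if }I(x,y)=\{j\},\label{eq:y}\\
\ev{\psi}{X_{i,c}M_iX_{i,c}}&=\ev{\eta_i(c)}{\Lambda_{i,x}(F)}+O(d^{-1/2}).\label{eq:c}
\end{align}
If $\psi=\psi_1\otimes\dots\otimes\psi_n$, then the matrix \eqref{eq:lambda} of $w$ is within $O(1/d)$ of a permutation matrix.
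\end{lemma}

\begin{proof}
\emph{Step 1: each player holds one coordinate.} For $d\ge9$, the irreducible representations of $\Sym(d)$ of dimension less than $d(d-3)/2$ are the trivial representation, the standard one of dimension $d-1$, and their products with the sign \cite{rasala}. An irreducible representation of $G$ is a tensor product of irreducible representations of its factors. In $H_i$ at most one of these can have dimension $d-1$, because $(d-1)^2>d(d-3)/2$. Hence
\[
H_i=H_{i0}\oplus H_{i1}\oplus\dots\oplus H_{in},
\]
where $G^+=\prod_j\Alt(A_j)$ acts trivially on $H_{i0}$, and acts on $H_{ij}$ through $\Alt(A_j)$ as a multiple of the standard representation. Let $P_{ij}$ project onto $H_{ij}$. For each permutation $\pi$ of $N$ put $P_\pi=\bigotimes_iP_{i\pi(i)}$, and let $P=\sum_\pi P_\pi$. All these projectors commute with $V(g)$.

The vector $V(g)\psi$ is fixed by $E_{gx}$, while $E_z\psi=0$ for $z\ne x$. Therefore
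\begin{equation}\label{eq:orth}
\ev{\psi}{V(g)}=0\qquad\text{if }gx\ne x .
\end{equation}
The group $\Alt(A_j)$ acts trivially on the range of $Z_j=\bigotimes_i(1-P_{ij})$. So $Z_j$ is at most the average of $V(g)$ over $\Alt(A_j)$, and \eqref{eq:orth} gives $\ev\psi{Z_j}\le1/d$. As $1-P\le\sum_jZ_j$, we obtain
\begin{equation}\label{eq:P}
\|(1-P)\psi\|^2\le n/d .
\end{equation}

\emph{Step 2: the coordinates have the values $x_j$.} Let $Y_j$ project onto the vectors in the range of $P$ that are fixed by $\Alt(A_j\setminus\{x_j\})$. The $Y_j$ commute with each other and with every $P_\pi$. Let $T_j$ be the average of $V(\tau)$ over all products $\tau$ of two disjoint transpositions of $A_j$ that move $x_j$.

Realize the standard representation on the functions on $A_j$ with sum zero. The stabilizer of $x_j$ fixes one line, whose orthogonal complement consists of the functions vanishing at $x_j$. Direct averaging shows that $T_j$ acts on the line as $-1/(d-1)$, and on the complement as
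\[
\frac{d-4}{d-1}-\frac{2}{(d-1)(d-2)}\ \ge\ \frac12 .
\]
On the range of $P$, the group $\Alt(A_j)$ acts as a multiple of the standard representation. So \eqref{eq:orth} and \eqref{eq:P} give
\[
0=\ev\psi{T_j}\ge\tfrac12\|(P-Y_j)\psi\|^2-\frac1{d-1}-\frac nd .
\]
Thus $\|\psi-Y_1\cdots Y_n\psi\|^2=O(1/d)$. Let $\chi$ be $Y_1\cdots Y_n\psi$ scaled to unit length. Then $\|\chi-\psi\|=O(d^{-1/2})$.

\emph{Step 3: the pair $(w,F)$.} Put $w_\pi=\|P_\pi\chi\|^2$, and define an isometry $B$ on $\mathcal R$ by $B\ket\pi=P_\pi\chi/\sqrt{w_\pi}$. Then $B\eta=\chi$. The operators
\[
F'_I=B^\dagger\Bigl(\sum_{z\colon I(x,z)=I}E_z\Bigr)B
\]
form a measurement on $\mathcal R$. Every vector $B\zeta$ is fixed by the stabilizer of $x$ in $G^+$. Its outcome distribution is therefore constant on the orbits of that stabilizer, which are the sets $\{z\colon I(x,z)=I\}$. By covariance,
\begin{equation}\label{eq:pull}
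\ev{B\zeta}{V(g)^\dagger M_iV(g)}=\ev\zeta{\Lambda_{i,gx}(F')}\qquad(g\in G^+,\ \zeta\in\mathcal R).
\end{equation}

Let $X_{i,c}=\sum_{j=1}^nc_jP_{ij}$, so that $X_{i,c}\chi=B\eta_i(c)$. If $I(x,y)=\{j\}$, choose a product $\tau$ of two disjoint transpositions of $A_j$ with $\tau x=y$, and let $X_{i,y}=P_{ij}V_i(\tau)$. When $\pi(i)=j$, the element $\tau$ acts trivially on $H_{k\pi(k)}$ for all $k\ne i$. Hence $X_{i,y}\chi=V(\tau)B\eta_{ij}$. Since $\|M_i\|\le1$, formula \eqref{eq:pull} gives \eqref{eq:y} and \eqref{eq:c} with $F'$ in place of $F$.

Replace each $F'_I$ by its entrywise real part. The result is again a measurement and has the same expectations in real vectors. We have
\[
\sum_{I\ne\emptyset}\ev\eta{F'_I}=\ev\chi{1-E_x}\le\|\chi-\psi\|^2,
\]
so $\|F'_I\eta\|=O(d^{-1/2})$ for $I\ne\emptyset$. For these $I$ put $F_I=(1-\pr\eta)F'_I(1-\pr\eta)$, and let $F_\emptyset=1-\sum_{I\ne\emptyset}F_I$. Then $F$ is a real penalty with $\|F_I-F'_I\|=O(d^{-1/2})$ for all $I$. This proves \eqref{eq:y} and \eqref{eq:c}.

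\emph{Step 4: product states.} If $\psi$ is a product vector, the measurements $(P_{i0},\dots,P_{in})$ have independent results. Let $p$ be the probability that player $i$ obtains a given $j\ge1$. By \eqref{eq:P}, some other player obtains $j$ with probability at least $1-p-n/d$, and both events occur with probability at most $n/d$. Hence $p(1-p)\le2n/d$. Step 2 gives $\lambda_{ij}=p+O(1/d)$. Every entry of the doubly stochastic matrix $\lambda$ is thus within $O(1/d)$ of $0$ or $1$, which proves the last claim.
\end{proof}

\subsection{Equilibria of covariant schemes}

Call a density operator $\rho$ on $H$ \emph{$\varepsilon$-stable} if no player can gain more than $\varepsilon$ by applying a unitary to her part of it. The final state of every pure or mixed $\varepsilon$-equilibrium is $\varepsilon$-stable. This remains true for mixed initial states and for strategies that are channels. Let $v_i$ be the smallest mean of $u_i$ over a line, so that $v_i\le\bar u_i$.

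\begin{theorem}\label{thm:converse}
Consider a covariant scheme of local dimension less than $d(d-3)/2$ and a game with payoffs in $[0,1]$. Let $\rho$ be an $\varepsilon$-stable state that produces $x$ with certainty, and put $\delta=d^{-1/2}+\varepsilon^{1/3}$.
\begin{enumerate}
\item[(a)] If $u_i(x)\ge\bar u_i$ for all $i$, then $Q(x)$ is an $O(\delta)$-equilibrium of some scheme $(w,F)$.
\item[(b)] There is a doubly stochastic matrix $\lambda$ such that
\[
u_i(x)\ge\lambda_{ij}\,b_{ij}(x)+(1-\lambda_{ij})\,v_i-O(\sqrt\delta)\qquad\text{for all }i,j.
\]
\item[(c)] If $\rho$ is a mixture of product states, there is a permutation $\pi$ with $u_i(x)\ge b_{i\pi(i)}(x)-O(\delta)$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\delta$ is small, since otherwise the claims are trivial. Let $\psi$ purify $\rho$. Then $E_x\psi=\psi$ and $M_i\psi=0$. Let $X$ be a Hermitian operator on $H_i$ of norm at most one. For $0<\theta\le1$, the vector $e^{\mathrm i\theta X}\psi$ is within $\theta^2/2$ of $\psi+\mathrm i\theta X\psi$. Stability therefore gives $\theta^2\ev\psi{XM_iX}-2\theta^3\le\varepsilon$. Taking $\theta=\varepsilon^{1/3}$, or $\theta\to0$ if $\varepsilon=0$, we obtain
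\begin{equation}\label{eq:second}
\tr(\rho\,XM_iX)\le3\varepsilon^{1/3}.
\end{equation}
Let $(w,F)$ be given by Lemma \ref{lem:structure}. By \eqref{eq:second}, the quadratic forms on the right of \eqref{eq:y} and \eqref{eq:c} are at most $O(\delta)$.

(a) In the scheme $(w,F)$, let player $i$ apply a unitary $W$ to $\Phi_x$. Put $c_j=W_j(x_j)$, with $W_j=0$ if $\lambda_{ij}=0$. The part of $W\Phi_x$ outside $\mathcal R\otimes\mathbb C^A$ is paid $\bar u_i\le u_i(x)$. By \eqref{eq:proj}, her gain is at most
\[
\ev{\eta_i(c)}{\Lambda_{i,x}(F)}+\sum_j\sum_{a\ne x_j}|W_j(a)|^2\,\ev{\eta_{ij}}{\Lambda_{i,(a,x_{-j})}(F)}.
\]
Since $F$ is real, the first term is the sum of its values at the real and imaginary parts of $c$, so it is at most $O(\delta)$. The coefficients in the second term sum to at most $n$, so it too is at most $O(\delta)$.

(b) Let $\lambda$ be the matrix of $w$, and put $f_{ij}(t)=t\,b_{ij}(x)+(1-t)v_i-u_i(x)$. This function has slope in $[0,1]$. If $b_{ij}(x)=u_i(x)$, then $f_{ij}\le0$ on $[0,1]$. Otherwise let $y\ne x$ attain $b_{ij}(x)$ on the line in direction $j$.

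The numbers $\ev{\eta_{ij}}{F_I}$ are nonnegative and sum to $\lambda_{ij}$. The one with $I=\emptyset$ is at least $\lambda_{ij}^2$, because $F_\emptyset\ge\pr\eta$. For $I\ne\emptyset$, the value $u_i^I(y)$ is an average of means over lines with one point removed, so it is at least $v_i-1/d$. Consequently
\begin{equation}\label{eq:f}
\lambda_{ij}f_{ij}(\lambda_{ij})\le\ev{\eta_{ij}}{\Lambda_{i,y}(F)}+1/d .
\end{equation}
In both cases $\lambda_{ij}f_{ij}(\lambda_{ij})\le O(\delta)$. Choosing $j$ with $\lambda_{ij}\ge1/n$ shows that $v_i-u_i(x)\le O(\delta)$. Now let $j$ be arbitrary. If $\lambda_{ij}\ge\sqrt\delta$, division by $\lambda_{ij}$ gives the claim. If $\lambda_{ij}<\sqrt\delta$, then $f_{ij}(\lambda_{ij})\le v_i-u_i(x)+\sqrt\delta$, which gives it as well.

(c) Write $\rho=\sum_tp_t\pr{\psi_t}$ with product vectors $\psi_t$ and $p_t>0$. Each $\psi_t$ produces $x$ with certainty. By Lemma \ref{lem:structure}, its matrix $\lambda^t$ is within $O(1/d)$ of the matrix of a permutation $\pi_t$. Suppose that $b_{ij}(x)>u_i(x)$. Apply \eqref{eq:f} and \eqref{eq:y} to each $\psi_t$, average over $t$, and use \eqref{eq:second}. This is possible because $X_{i,y}$ does not depend on $t$. We get
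\[
\bigl(b_{ij}(x)-u_i(x)\bigr)\sum_{t\colon\pi_t(i)=j}p_t\le O(\delta).
\]
It remains to choose a permutation $\pi$ whose total weight is at least $1/n!$.
\end{proof}

The schemes $(w,F)$ are themselves covariant and have dimension linear in $d$. So for outcomes that pay everyone at least the mean, part (a) is an asymptotic characterization: raising the local dimension from $2nd$ to any value below $d(d-3)/2$ adds nothing in the limit.

At the equal split of the commons game, all differences $b_{ij}(x)-u_i(x)$ stay bounded away from zero as $d$ grows. Hence for large $d$ that outcome is also out of reach of the unentangled states in part (c) and of the keyed referees in Theorem \ref{thm:keys}.

Apart from the error term, part (b) differs from \eqref{eq:main} only in having $v_i$ in place of $\bar u_i$. In a large random game these numbers are close, which gives a sharp threshold.

\begin{corollary}
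Fix $n$, $\varepsilon>0$ and a distribution on $[0,1]^n$ whose $i$th coordinate has mean $e_i$ and essential supremum $t_i$. Draw the payoff vectors of all outcomes independently from it. With probability tending to one as $d\to\infty$:
\begin{enumerate}
\item[(i)] the scheme \eqref{eq:meas} with $\lambda_{ij}=1/n$ sustains every $x$ with $u_i(x)\ge e_i+(t_i-e_i)/n+\varepsilon$ for all $i$;
\item[(ii)] every $x$ sustained by a covariant scheme of local dimension less than $d(d-3)/2$ has $u_i(x)\ge e_i+(t_i-e_i)/n-\varepsilon$ for all $i$;
\item[(iii)] every $x$ sustained by a permissible classical extension with fewer than $d^2$ strategies per player has $u_i(x)\ge t_i-\varepsilon$ for all $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
On a given line, the mean of $u_i$ is within $\varepsilon/2$ of $e_i$ and its maximum is within $\varepsilon/2$ of $t_i$, except with probability exponentially small in $d$. There are $nd^{n-1}$ lines, so with probability tending to one this holds on all of them. Claims (i) and (iii) then follow from Theorems \ref{thm:quantum} and \ref{thm:classical}. Claim (ii) follows from Theorem \ref{thm:converse}(b), since each row of $\lambda$ has an entry of at least $1/n$.
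\end{proof}

\section{Conclusions}

We asked whether a quantum extension can be independent of labels, allow every local operation, and still sustain outcomes that no permissible classical extension of the same size sustains. Theorems \ref{thm:quantum} and \ref{thm:classical} show that it can, and that for fixed $n$ the gap in size is quadratic. For outcomes that pay everyone at least the mean, the gap cannot be larger, since $d^2+d$ classical strategies always suffice. Theorem \ref{thm:converse} shows that for such outcomes, among covariant schemes of local dimension below $d(d-3)/2$, a superposition of roles is asymptotically the only source of advantage.

Three questions remain open. Theorems \ref{thm:keys} and \ref{thm:converse} assume covariance, and we do not know whether permissibility alone is enough, as it is in Theorem \ref{thm:classical}. We have not characterized equilibria whose outcome is a lottery. Finally, the classical bound is proved only for $d\ge9$, so the smallest game with an advantage of this kind is not known.

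\end{document}
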